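\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\R\cup\{+\infty\}}
\newcommand{\xb}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Epsilon-Subdifferential of Bivariate Convex Piecewise-Defined Functions in Optimal Query Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar and Lucet compute the two endpoints of the $\epsilon$-subdifferential of a univariate convex piecewise linear-quadratic (PLQ) function in logarithmic time. We obtain the same query time for functions of two variables. A convex PLQ function $f$ of size $n$ is preprocessed once, in deterministic $O(n)$ time and space. Afterwards, for any $\xb$ and any $\epsilon\ge0$, the support function of $\partial_\epsilon f(\xb)$ in a given direction and the projection of a given point onto that set are computed exactly in $O(\log n)$ worst-case time, which is optimal. More generally, any convex function of bounded description can be minimized over the epigraph of $f^*$ in that time. We assume no smoothness, strict convexity, boundedness or general position, and the result extends to convex splines of any fixed degree.
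\end{abstract}

\section{Introduction}
Descent and bundle methods ask two questions about the $\epsilon$-subdifferential of a convex function: how far it extends in a given direction, and which of its elements is shortest~\cite{HUL}. We study how fast these questions can be answered exactly for a piecewise-defined function of size $n$.

For univariate convex piecewise linear-quadratic (PLQ) functions, Bajaj, Hare and Lucet~\cite{BHL} obtain the interval $\partial_\epsilon f(\xb)$ from the conjugate $f^*$ in $O(n)$ time. Kumar and Lucet~\cite{KL} reduce the time to $O(\log n)$. They also build, for a fixed $\epsilon$ and in $O(n)$ time, a representation of the graph of $\partial_\epsilon f$ that can be evaluated in $O(\log n)$ time. Both papers leave functions of two variables to future work.

In two variables, the conjugate of a convex PLQ function can be computed in linear time~\cite{GL,HL}, and recent work treats convex envelopes of nonconvex PLQ functions~\cite{KaL}. With planar point location~\cite{K}, one can therefore test in logarithmic time whether a given vector is an $\epsilon$-subgradient. Finding an extreme or a shortest $\epsilon$-subgradient is harder, because $\partial_\epsilon f(\xb)$ is bounded by conic arcs that change with $(\xb,\epsilon)$, and no sorted list of them is available. The best bound we know from this literature is $O(n)$ per query, by inspecting all pieces of $f^*$.

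We give a data structure, built in $O(n)$ time, that minimizes any convex function of bounded description over $\epi f^*$ in $O(\log n)$ time (Theorem~\ref{t:main}). It answers both questions above in optimal time (Corollary~\ref{c:eps} and Remark~\ref{r:lower}). The logarithmic bound of~\cite{KL} thus holds in two variables after linear preprocessing, and a single structure serves all values of $\epsilon$. The structure also lets us list the whole boundary of $\partial_\epsilon f(\xb)$ in time $O(\log n+\kappa)$, where $\kappa$ counts the cells met by that boundary in a fixed subdivision of $\dom f^*$.

When $f$ is piecewise linear, $\epi f^*$ is a polyhedron, and logarithmic queries of this kind are provided by the hierarchy of Dobkin and Kirkpatrick~\cite{DK}; see also~\cite{EM,BL}. Dobkin and Souvaine~\cite{DS90,DS91} developed general methods for curved objects, including a logarithmic intersection test for planar convex regions. We know of no earlier structure with linear size and logarithmic query time for convex programs over a curved three-dimensional set such as $\epi f^*$.

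Our construction borrows several ideas. Deleting independent sets of low degree comes from~\cite{K,DK}. The graphs we use are Delaunay graphs for a Bregman distance~\cite{BNN}. Spokes of convex sites appear in~\cite{MKS} and in the randomized nearest-neighbour hierarchy of~\cite{KY}, and symbolic perturbation in~\cite{EMu}. We add a perturbation of $f$ whose Delaunay graph can be read locally from the input, and a deletion rule under which a spoke can be followed in constant time per level.

Section~\ref{s:prel} fixes the notation and the model of computation. Section~\ref{s:sites} approximates $f^*$ by a maximum of smooth functions, Section~\ref{s:hier} builds the hierarchy, and Section~\ref{s:query} answers the queries. Section~\ref{s:ext} covers non-PLQ functions, and Section~\ref{s:conc} lists open problems.

\section{Preliminaries and Notations}\label{s:prel}
Let $f:\R^2\to\Rb$ be proper, lower semicontinuous (lsc) and convex, with conjugate $f^*(s)=\sup_x\{\ip sx-f(x)\}$. For $\xb\in\dom f$ and $\epsilon\ge0$,
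\[
\partial_\epsilon f(\xb)=\{s: f(x)\ge f(\xb)+\ip s{x-\xb}-\epsilon\text{ for all }x\},
\]
and $\partial f=\partial_0f$. We write $|\cdot|$ for the Euclidean norm, $\ri$ for the relative interior, $\bd$ for the boundary, and $\iota_C$ for the indicator function of $C$. Rearranging the definition gives the following.

\begin{fact}[{\cite[Proposition 3.1]{BHL}}]\label{f:level}
With $l_{\xb}(s)=\epsilon-f(\xb)+\ip s\xb$, we have $\partial_\epsilon f(\xb)=\{s:f^*(s)\le l_{\xb}(s)\}$.
\end{fact}

A \emph{polyhedral subdivision} of $\dom f$ is a finite family of closed convex polyhedra with union $\dom f$, closed under taking nonempty faces, in which two members are disjoint or meet in a common face. Its members are called \emph{entities}. They are \emph{vertices}, \emph{edges} or \emph{cells} according to their dimension, and the maximal ones are the \emph{pieces}. The function $f$ is \emph{PLQ} if on each piece $T$ it equals a polynomial $q_T$ of degree at most two. The input consists of the entities, their incidences (with the edges of each cell in order), and the polynomials. Its size $n$ is the number of entities.

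We first \emph{normalize} the subdivision. We cut it along the two coordinate axes, so that no entity contains a line. In each cell we then join an interior point to all vertices, and draw from that point rays parallel to the unbounded edges. This takes $O(n)$ time and leaves $O(n)$ entities. Every cell is now a triangle, a half-strip or a wedge. Hence two vertices of a piece are always joined by an edge, and an edge or cell shares a piece with at most $12$ other entities.

For each entity $i$, choose a piece $T\supset i$ and put $\gamma_i=\nabla q_T$. The inclusion $\nabla q_T(x)\in\partial f(x)$ holds on $\ri T$, and hence on $T$ by closedness of $\partial f$. So $\gamma_i$ is a continuous selection of $\partial f$ on $\ri i$.

We count arithmetic operations and comparisons on a real RAM without the floor function. A set, point or function is \emph{simple} if it is given by a first-order formula over the ordered field $\R$ whose length is bounded independently of $n$, with stored real numbers as parameters. We use the following standard consequences of the Tarski--Seidenberg theorem.

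\begin{fact}[see \cite{BPR}]\label{f:sa}
\begin{enumerate}[(i)]
\item Every first-order formula is equivalent, uniformly in its parameters, to a Boolean combination of polynomial inequalities. In particular, a statement of bounded length about $O(1)$ simple objects is decided in $O(1)$ time.
\item A simple subset of $\R$ is a union of $O(1)$ points and intervals. A discrete semialgebraic set is finite.
\item A bounded semialgebraic map on an interval $(0,a)$ has a limit at $0$.
\end{enumerate}
\end{fact}

All our outputs are exact. Each finite number returned is simple, so it is a specified root of a computed polynomial of bounded degree.

\section{Approximating $f^*$}\label{s:sites}
We remove degeneracies by making $f$ strongly convex and shrinking the entities until they are disjoint. Fix $\eta>0$ smaller than a third of the length of every edge, smaller than the distance from any vertex to any entity not containing it, and such that every cell contains a disc of radius $2\eta$. In Section~\ref{s:query}, $\eta$ will tend to $0$ symbolically. Put $F=f+\eta|\cdot|^2$ and $\sigma_i(x)=\gamma_i(x)+2\eta x$. Then
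\begin{equation}\label{e:strong}
F(x')\ge F(x)+\ip{\sigma_i(x)}{x'-x}+\eta|x'-x|^2\qquad(x\in\ri i,\ x'\in\R^2).
\end{equation}
For a vertex $v$ let $\ell_v(x)=F(v)+\ip{\sigma_v(v)}{x-v}$ and $\beta_v=F-\ell_v$, so that $\beta_v(x)\ge\eta|x-v|^2$. The \emph{sites} of a vertex $v$, an edge $e$ and a cell $T$ are
\begin{align*}
K_v&=\{v\},\\
K_e&=\{x\in e:\beta_v(x)\ge\eta^3\text{ for each endpoint $v$ of $e$}\},\\
K_T&=\{x:\text{the disc of radius $\eta$ centred at $x$ lies in }T\}.
\end{align*}
Along an edge leaving $v$, the function $\beta_v$ increases strictly and continuously from $0$, and reaches $\eta^3$ within distance $\eta$. This and the choice of $\eta$ give three properties.
\begin{enumerate}
\item[(S1)] $K_i$ is a nonempty simple polyhedron contained in $\ri i$. In particular, the sites are pairwise disjoint and contain no line.
\item[(S2)] $\beta_v\ge\eta^3$ on every site other than $K_v$. If $v$ is an endpoint of $e$, the point $w$ of $K_e$ nearest to $v$ satisfies $\beta_v(w)=\eta^3$.
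\item[(S3)] Each point of $\dom f$ belongs to a site for all sufficiently small $\eta$.
\end{enumerate}

We identify a site with its entity, and denote the set of all sites by $R_0$. Define
\[
h_i(s)=\max_{x\in K_i}\{\ip sx-F(x)\}.
\]
As the conjugate of a strongly convex function, $h_i$ is finite, convex and $C^1$. Its gradient $p_i(s)$ is the unique maximizer. Both $h_i$ and $p_i$ are simple, and $h_i\le f^*$.

For nonempty $R\subset R_0$, let $h_R=\max_{i\in R}h_i$, and let $A_R(s)=\{i\in R:h_i(s)=h_R(s)\}$ be the set of sites \emph{active} at $s$. Two distinct sites $a,b$ are \emph{neighbours} in $R$ if $A_R(s)=\{a,b\}$ for some $s$. This defines the Delaunay graph $G(R)$.

\begin{lemma}\label{l:contact}
\begin{enumerate}[(i)]
\item The points $p_i(s)$, $i\in A_R(s)$, are the distinct vertices of their convex hull. No other point of that hull lies in a site of $R$.
\item Each site of $A_R(s)$ has at least $\min\{2,|A_R(s)|-1\}$ neighbours in $A_R(s)$.
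\item $G(R)$ is planar.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\ell(x)=\ip sx-h_R(s)$. The function $F-\ell$ is nonnegative on the sites of $R$ and vanishes at the listed points, which are distinct by (S1). By strict convexity it is negative at every nontrivial convex combination of them.

(ii) We may assume $|A_R(s)|\ge3$. Let $[p_a(s),p_b(s)]$ be a side of the polygon in (i), with outer normal $w$. The gradient of $h_a-h_b$ at $s$ is nonzero and orthogonal to $w$. So there is a $C^1$ curve $s(t)$ with $s(0)=s$ and $s'(0)=w$ on which $h_a=h_b$. For every active $c$,
\[
h_c(s(t))=h_R(s)+t\ip w{p_c(s)}+o(t).
\]
Hence $A_R(s(t))=\{a,b\}$ for small $t>0$. Each vertex of the polygon lies on two sides, which proves (ii).

(iii) For each pair of neighbours $a,b$, choose $s$ with $A_R(s)=\{a,b\}$ and draw the open segment from $p_a(s)$ to $p_b(s)$. It avoids all sites of $R$ by (i). Suppose it meets the segment drawn for $c,d$ with slope $s'$, and let $\ell,\ell'$ be the two affine functions from (i). Then $\ell-\ell'$ is nonnegative at both ends of the first segment and nonpositive at both ends of the second. It therefore vanishes at the common point, and hence at both ends of the first segment. Thus $a,b\in A_R(s')$, and $\{a,b\}=\{c,d\}$. Now join the segment ends lying in each site by a plane tree inside that site. Contracting these disjoint trees gives a plane drawing of $G(R)$.
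\end{proof}

A site can have many neighbours, so we need a way to search among them. Let
\[
\Theta_i=\{(x,u):x\in K_i,\ |u|=1,\ \ip u{x'-x}\le0\text{ for all }x'\in K_i\}.
\]
The map $(x,u)\mapsto x+u$ identifies $\Theta_i$ with the curve of points at distance one from $K_i$. By (S1) this curve is connected and consists of $O(1)$ straight and circular parts. We cut it at a point if it is closed, and regard $\Theta_i$ as an interval through a simple parametrization. The \emph{spoke} of $\theta=(x,u)\in\Theta_i$ is the ray $s_\theta(t)=\sigma_i(x)+tu$, $t\ge0$.

\begin{lemma}\label{l:spoke}
\begin{enumerate}[(i)]
\item For $j\ne i$ there is a continuous function $\tau_{ij}:\Theta_i\to(0,\infty]$ such that $(h_j-h_i)(s_\theta(t))$ has the sign of $t-\tau_{ij}(\theta)$ for all $t\ge0$.
\item If $s=\sigma_i(p_i(s))$, then $h_i(s)>h_j(s)$ for all $j\ne i$. Otherwise $s=s_\theta(t)$ for exactly one pair $\theta=(x,u)$ and one $t>0$. In that case we write $\theta=\theta_i(s)$.
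\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\theta=(x,u)$. By~\eqref{e:strong}, $x$ is the only maximizer of $\ip{\sigma_i(x)}\cdot-F$ on $\R^2$. It also maximizes $\ip u\cdot$ on $K_i$. So $p_i(s_\theta(t))=x$, and $h_i$ is affine along the spoke. The difference $(h_j-h_i)(s_\theta(t))$ is thus convex in $t$, and it is negative at $0$ because $x\notin K_j$. It has at most one zero, and is positive after it. This defines $\tau_{ij}$. The sets $\{\tau_{ij}>t\}$ and $\{\tau_{ij}<t\}$ are open because the difference is continuous in $\theta$.

(ii) The first claim follows from~\eqref{e:strong} as in (i). Let $p=p_i(s)$, $x'\in K_i$ and $x_\lambda=p+\lambda(x'-p)$ with $0<\lambda\le1$. The optimality of $p$ and~\eqref{e:strong} give
\[
\lambda\ip s{x'-p}\le F(x_\lambda)-F(p)\le\lambda\ip{\sigma_i(x_\lambda)}{x'-p}.
\]
Dividing by $\lambda$ and letting $\lambda\to0$ yields $\ip{s-\sigma_i(p)}{x'-p}\le0$. So $s$ lies on a spoke with $x=p$. Uniqueness follows from $p_i(s_\theta(t))=x$.
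\end{proof}

Let $i\in R$. The \emph{label} of $\theta\in\Theta_i$ in $R$ is the first site that overtakes $i$ along the spoke. Precisely, consider $\min_{j\in R\setminus\{i\}}\tau_{ij}(\theta)$. The label is $\infty$ if this minimum is infinite or $R=\{i\}$. It is $j$ if the minimum is finite and attained only by $j$. Otherwise it is undefined. By Lemma~\ref{l:spoke}(i), for $j\in R\setminus\{i\}$,
\begin{equation}\label{e:label}
\theta\text{ has label }j\iff A_R(s_\theta(t))=\{i,j\}\text{ for some }t>0.
\end{equation}

Only finitely many labels are undefined. Indeed, the spoke of such a $\theta$ contains, for some $t>0$, a solution of $h_i=h_a=h_b$ with $i,a,b$ distinct. At a solution the three gradients are affinely independent, by Lemma~\ref{l:contact}(i) applied to $\{i,a,b\}$. The solutions are therefore isolated, and finite in number by Fact~\ref{f:sa}(ii). Each determines $\theta$ by Lemma~\ref{l:spoke}(ii).

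An \emph{arc} with label $j$ is a component, other than a single point, of the closure in $\Theta_i$ of the set of points with label $j$. The arcs are finitely many intervals with disjoint interiors that cover $\Theta_i$, and consecutive arcs have different labels. All but finitely many points of an arc carry its label. We denote the ordered list of arcs by $L_i(R)$. With the convention $\tau_{i\infty}\equiv\infty$, continuity gives
\begin{equation}\label{e:arc}
\tau_{ij}(\theta)=\min_{c\in R\setminus\{i\}}\tau_{ic}(\theta)\quad\text{for every $\theta$ in an arc of $L_i(R)$ with label $j$.}
\end{equation}

The next lemma shows that everything concerning a site is determined by its neighbours. Its first part is the analogue of greedy routing in Delaunay triangulations~\cite{BM}.

\begin{lemma}\label{l:local}
Let $k\in R$.
\begin{enumerate}[(i)]
\item If $k\notin A_R(s)$, then $h_j(s)>h_k(s)$ for some neighbour $j$ of $k$.
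\item $L_i(R)$ has an arc with label $k$ if and only if $i$ and $k$ are neighbours.
\item Suppose $N\subset R\setminus\{k\}$ contains all neighbours of $k$, and $|N|\le d$. Then $L_k(R)$, and all arcs with label $k$ in the other lists, are defined by formulas that involve only $k$ and $N$. The number of these arcs, the length of the formulas and the time to compute them are bounded in terms of $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{l:spoke}, $s=s_\theta(t)$ with $\theta\in\Theta_k$ and $t>t_0=\min_{c\in R\setminus\{k\}}\tau_{kc}(\theta)$. The sites active at $s_\theta(t_0)$ are $k$ and those attaining this minimum. One of the latter is a neighbour $j$ of $k$ by Lemma~\ref{l:contact}(ii). Since $t>\tau_{kj}(\theta)$, we have $h_j(s)>h_k(s)$.

(ii) This follows from~\eqref{e:label} and Lemma~\ref{l:spoke}(ii), because the set of points with label $k$ is open in $\Theta_i$.

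(iii) Every defined label on $\Theta_k$ is $\infty$ or a neighbour of $k$. Hence $L_k(R)=L_k(N\cup\{k\})$. By (ii), label $k$ occurs only in the lists of sites $i\in N$. For such $i$ we claim that
\[
A_R(s)=\{i,k\}\iff h_k(s)=h_i(s)\text{ and }h_k(s)>h_c(s)\text{ for all }c\in N\setminus\{i\}.
\]
The forward implication is clear. Conversely, the right-hand side makes $k$ active by (i), and so $i$ is active too. A third active site would give $k$ two active neighbours by Lemma~\ref{l:contact}(ii), whereas $i$ is the only active member of $N$. The claim, \eqref{e:label} and Fact~\ref{f:sa} complete the proof.
\end{proof}

\section{Computing the hierarchy}\label{s:hier}
We build sets $R_0\supset R_1\supset\dots\supset R_m$ together with their lists. The sites were chosen so that the first level can be computed locally.

\begin{lemma}\label{l:init}
If $a\ne b$ both belong to $A_{R_0}(s)$, then the entities $a$ and $b$ lie in a common piece, and they are not both vertices.
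\end{lemma}
\begin{proof}
Write $p_a=p_a(s)$, $p_b=p_b(s)$ and $\ell(x)=\ip sx-h_{R_0}(s)$. By Lemma~\ref{l:contact}(i), the open segment $J=(p_a,p_b)\subset\dom f$ meets no site, and so it contains no vertex.

Suppose $J$ meets an edge $e$ at a point $x$. Then $x\in(v,w)$, where $v$ is an endpoint of $e$ and $w$ is the point of $K_e$ nearest to $v$. Since $\ell\le F$ on all sites, the affine function $\ell-\ell_v$ is at most $0$ at $v$ and at most $\beta_v(w)=\eta^3$ at $w$. It is therefore less than $\eta^3$ at $x$, and hence at one end of $J$, say $p_a$. Its value there is $\beta_v(p_a)$, so $a=v$ by (S2). Thus $J$ starts at $v$ and runs along $e$. It does not contain $w$, and no point of $(v,w)$ lies in a site. Hence $p_b=w$ and $b=e$, and the conclusion holds.

Otherwise $J$ lies in the interior of one cell. That cell contains $p_a$ and $p_b$, so it contains $a$ and $b$ by (S1). They cannot both be vertices, since $J$ would then lie in an edge.
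\end{proof}

\begin{lemma}\label{l:lists}
All lists $L_i(R_0)$ can be computed in $O(n)$ time. The endpoints of their arcs are simple.
\end{lemma}
\begin{proof}
For an edge or cell $c$, let $C(c)$ be the set of at most $12$ other entities that share a piece with it. By Lemma~\ref{l:init}, we may apply Lemma~\ref{l:local}(iii) with $N=C(c)$. In $O(n)$ total time this gives the lists of all edges and cells, and all arcs labelled by an edge or a cell. No two vertices are neighbours. So for each vertex $v$ we now know all arcs of $L_v(R_0)$ with label other than $\infty$. It remains to order them without sorting.

Let $\theta$ be the right end of such an arc, with label $c$, and suppose $\theta$ is not the right end of $\Theta_v$. Assume first that $\tau_{vc}(\theta)<\infty$. By~\eqref{e:arc}, the label $c'$ of the next arc satisfies $\tau_{vc'}(\theta)=\tau_{vc}(\theta)$. Then $c$ and $c'$ are active at a common point, so $c'$ is an edge or cell in $C(c)$. The next arc is thus found among $O(1)$ candidates.

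If $\tau_{vc}(\theta)=\infty$, then by~\eqref{e:arc} $\theta$ belongs to the set $\Omega$ of points with label $\infty$. It is the left end of a component of $\Omega$, since the arc contains only finitely many points of $\Omega$. For $\theta=(v,u)$ we have
\[
(h_j-h_v)(s_\theta(t))=\max_{x\in K_j}\{t\ip u{x-v}-\beta_v(x)\}.
\]
So $\Omega$ consists of the unit vectors $u$ with $\ip u{x-v}\le0$ for all $x$ in all sites. These are the unit vectors of a convex cone. Hence $\Omega$ has at most two components on the circle, and at most three in $\Theta_v$.

The links found in the first case therefore join the known arcs into at most four chains. We order these chains and fill the gaps with arcs labelled $\infty$ in $O(1)$ time.
\end{proof}

We now describe one round of deletions from a set $R$ with $|R|\ge2$. Let $\Delta$ be the bound of Lemma~\ref{l:local}(iii), for $d=11$, on the number of arcs with label $k$. A site $k\in R$ is \emph{light} if at most $\Delta$ arcs in all the lists have label $k$. By Lemma~\ref{l:local}(ii), the lists containing these arcs identify its set of neighbours $N(k)$, and $|N(k)|\le\Delta$.

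Two distinct light sites \emph{conflict} if they are neighbours, or if they label two arcs of one list whose positions differ by at most two. Let $I$ be a set of light sites without conflicts. For $k\in I$, mark the arcs with label $k$ and the arcs next to them. A maximal run of marked arcs in a list is a \emph{window} of $k$. A window has at most $3\Delta$ arcs. By the second kind of conflict, no arc belongs to two windows.

\begin{lemma}\label{l:delete}
For $i\in R\setminus I$, the list $L_i(R\setminus I)$ arises from $L_i(R)$ by replacing each window with $O(1)$ arcs that have the same union. Each replacement takes $O(1)$ time, and each new endpoint is defined by at most $\Delta$ sites.
\end{lemma}
\begin{proof}
A point whose label is defined and not in $I$ keeps that label. Let $\theta\in\Theta_i$ have label $k\in I$, so that $i\in N(k)$. Put $t=\min_{c\in R\setminus\{i,k\}}\tau_{ic}(\theta)$. If $t=\infty$, then $\theta$ has label $\infty$ both in $R\setminus I$ and in $N(k)$.

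Otherwise let $j$ attain the minimum, and let $s=s_\theta(t)$. Since $t>\tau_{ik}(\theta)$, the site $k$ is the only member of $R$ whose value at $s$ exceeds $h_j(s)$. Lemma~\ref{l:local}(i), applied to $j$, shows that $j\in N(k)$. So all minimizers lie in $N(k)$, which is contained in $R\setminus I$. Again the label of $\theta$ in $R\setminus I$ is its label in $N(k)$.

The new list is thus obtained by overwriting each arc labelled $k\in I$ with the corresponding part of $L_i(N(k))$, and then fusing consecutive arcs that have equal labels. Fusions involve only overwritten arcs and the arcs next to them, so they stay inside the windows.
\end{proof}

Algorithm~\ref{a:build} repeats this step. The lists are doubly linked, and each site keeps a doubly linked register, with a counter, of the current arcs that carry its label. Arcs outside the windows are neither copied nor visited.

\begin{algorithm}[ht]
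\caption{Building the hierarchy}\label{a:build}
\begin{algorithmic}[1]
\State Compute all lists $L_i(R_0)$; $r\gets0$
\While{$|R_r|\ge2$}
 \State Greedily choose a maximal set $I_r$ of light sites of $R_r$ without conflicts
 \State For each $k\in I_r$, store $N(k)$ and $L_k(R_r)$, and find the windows of $k$
 \For{each window}
  \State Replace it with new arcs as in Lemma~\ref{l:delete}
  \State In each new arc, store the round $r$ and pointers to the old arcs (its \emph{children})
 \EndFor
 \State $R_{r+1}\gets R_r\setminus I_r$; update the registers; $r\gets r+1$
\EndWhile
\State $m\gets r$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:build}
Algorithm~\ref{a:build} uses $O(n)$ time and space, and stops with $|R_m|=1$ and $m=O(\log n)$. Each arc has simple endpoints and at most $3\Delta$ children. For $k\in I_r$, the stored list $L_k(R_r)$ has $O(1)$ arcs.
\end{proposition}
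\begin{proof}
Since $G(R_r)$ is planar, at least half of its vertices have degree at most $11$, and these are light. A light site conflicts with at most $\Delta+4\Delta$ others. Hence $|I_r|\ge|R_r|/(10\Delta+2)$. Also $I_r\ne R_r$: each site $k$ is inactive at $\sigma_j(x)$ for $j\in R_r\setminus\{k\}$ and $x\in K_j$, so it has a neighbour by Lemma~\ref{l:local}(i).

The registers give the conflicts of a light site in $O(1)$ time. By Lemmas~\ref{l:local}(iii) and~\ref{l:delete}, a deleted site has a list of bounded length and costs $O(1)$ time. So round $r$ takes $O(|R_r|)$ time, and these costs form a geometric series. Lemma~\ref{l:lists} covers the first line.
\end{proof}

\section{Computing $\partial_\epsilon f(\xb)$}\label{s:query}
By Fact~\ref{f:level}, $\partial_\epsilon f(\xb)$ is the projection of a plane section of $\epi f^*$. We therefore consider the problem
\begin{equation}\label{e:P}
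\inf\{\psi(s,y):y\ge f^*(s)\},
\end{equation}
where the query $\psi:\R^2\times\R\to\Rb$ is simple, lsc and convex. We first solve a bounded and perturbed version. For $M>0$ let
\[
Q=\{z\in\R^3:|z|\le M,\ \psi(z)<\infty\},\qquad Z_r=\{(s,y)\in Q:y\ge h_{R_r}(s)\}.
\]
A \emph{best} point of a set is one that minimizes $(\psi(z),|z|)$ lexicographically. A nonempty $Z_r$ has exactly one best point, because the minimizers of $\psi$ on it form a nonempty compact convex set. For $k\in I_r$ define the simple set
\[
\Phi_k=\{(s,y)\in Q:y=h_k(s),\ y\ge h_c(s)\text{ for all }c\in N(k)\}.
\]
By Lemma~\ref{l:local}(i), we have $k\in A_{R_r}(s)$ whenever $(s,y)\in\Phi_k$. In particular $\Phi_k\subset Z_r$.

\begin{lemma}\label{l:move}
Suppose the best point $z=(s,y)$ of $Z_{r+1}$ satisfies $y<h_k(s)$ for some $k\in I_r$. If $Z_r$ is nonempty, then its best point lies in $\Phi_k$.
\end{lemma}
\begin{proof}
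Let $z'$ be the best point of $Z_r$. The segment $[z',z]$ lies in the convex set $Z_{r+1}$ and meets the graph of $h_k$ at some point $w$. Since $N(k)\subset R_{r+1}$, we have $w\in\Phi_k\subset Z_r$. The point $z$ is at least as good as $z'$. By convexity of $\psi$ and of the norm, so is $w$. Hence $w=z'$.
\end{proof}

Algorithm~\ref{a:query} descends the hierarchy. Besides the current best point $(s,y)$, it keeps an active site $i$ and an arc containing $\theta_i(s)$. The label of that arc is the only site that must be tested at the next level.

\begin{algorithm}[ht]
\caption{Computing the best point of $Z_0$}\label{a:query}
\begin{algorithmic}[1]
\State $i\gets$ the site of $R_m$; $\alpha\gets$ the only arc of $L_i(R_m)$
\State $(s,y)\gets$ the best point of $Z_m$ \Comment{return ``empty'' if $Z_m=\emptyset$}
\For{$r=m-1,\dots,0$}
 \State \textbf{if} $s=\sigma_i(p_i(s))$ \textbf{then return} $(s,y)$\label{q:stop}
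 \State \textbf{if} $\alpha$ was created in round $r$ \textbf{then} $\alpha\gets$ a child of $\alpha$ containing $\theta_i(s)$\label{q:child}
 \State $k\gets$ the label of $\alpha$
 \If{$k\ne\infty$ and $h_k(s)>h_i(s)$}\label{q:test}
  \If{$y<h_k(s)$}
   \State $(s,y)\gets$ the best point of $\Phi_k$ \Comment{return ``empty'' if $\Phi_k=\emptyset$}
  \EndIf
  \State $i\gets k$; $\alpha\gets$ an arc of $L_k(R_r)$ containing $\theta_k(s)$, if $\theta_k(s)$ is defined
 \EndIf
\EndFor
\State \textbf{return} $(s,y)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:query}
In $O(\log n)$ time, Algorithm~\ref{a:query} returns the best point of $Z_0$ or correctly reports that $Z_0$ is empty. The point returned is simple.
\end{proposition}
\begin{proof}
We show that the following holds at the start of iteration $r$: the point $(s,y)$ is the best point of $Z_{r+1}$, the site $i$ belongs to $A_{R_{r+1}}(s)$, and $\alpha$ is an arc of $L_i(R_{r+1})$ containing $\theta_i(s)$ whenever the latter is defined. This is clear for $r=m-1$.

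If the algorithm stops at Line~\ref{q:stop}, then $i\in A_{R_0}(s)$ by Lemma~\ref{l:spoke}(ii). So $(s,y)$ lies in $Z_0\subset Z_{r+1}$ and is its best point. Otherwise $s=s_\theta(t)$ with $\theta=\theta_i(s)$, and after Line~\ref{q:child}, $\alpha$ is an arc of $L_i(R_r)$ containing $\theta$.

If the test on Line~\ref{q:test} fails, then $t\le\tau_{ik}(\theta)$. By~\eqref{e:arc}, $t\le\tau_{ic}(\theta)$ for all $c\in R_r\setminus\{i\}$. So $i\in A_{R_r}(s)$, and $(s,y)$ lies in $Z_r$ and is its best point.

If the test succeeds, then $h_k(s)>h_{R_{r+1}}(s)$, and so $k\in I_r$. All neighbours of $k$ lie in $R_{r+1}$, so $k\in A_{R_r}(s)$ by Lemma~\ref{l:local}(i). When $y\ge h_k(s)$, the point $(s,y)$ lies in $Z_r$ and remains best. When $y<h_k(s)$, Lemma~\ref{l:move} applies. If $\Phi_k$ is empty, then so are $Z_r$ and $Z_0$. If not, $\Phi_k$ and $Z_r$ have the same best point, and $k$ is active there. This proves the invariant, and hence correctness.

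The current point is always the best point of $Z_m$ or of one set $\Phi_k$. Its formula involves $\psi$ and at most $\Delta+1$ sites, and does not refer to earlier points. So formulas do not grow during the descent. By Proposition~\ref{p:build} and Fact~\ref{f:sa}(i), each iteration takes $O(1)$ time.
\end{proof}

It remains to remove the parameters $\eta$ and $M$. This gives our main result.

\begin{theorem}\label{t:main}
A proper convex PLQ function $f:\R^2\to\Rb$ of size $n$ can be preprocessed in deterministic $O(n)$ time and space so that the following holds. Given any simple lsc convex function $\psi$, one can compute in $O(\log n)$ worst-case time the value of~\eqref{e:P} in $[-\infty,+\infty]$. When that value is finite, one can in the same time decide whether it is attained, and if so return a minimizer.
\end{theorem}
\begin{proof}
We run both algorithms with $\eta$ and $M$ left as free variables in all stored formulas. Each test on real data is a statement $\Psi(\eta,M)$ of bounded length. We answer it with the truth value of
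\[
\exists M_0\ \forall M\ge M_0:\ \Psi'(M),\qquad\text{where }\Psi'(M)\text{ is }\ \exists\eta_0>0\ \forall\eta\in(0,\eta_0):\ \Psi(\eta,M).
\]
This takes $O(1)$ time by Fact~\ref{f:sa}(i). The tests of Algorithm~\ref{a:build} involve neither $M$ nor $\psi$, so it is run only once.

By Fact~\ref{f:sa}(ii), for fixed $M$ the truth value of $\Psi(\eta,M)$ is constant for small $\eta$, and that of $\Psi'(M)$ is constant for large $M$. So any finite part of the symbolic run coincides with the actual run for every large $M$ and every $\eta$ that is small enough in terms of $M$. Propositions~\ref{p:build} and~\ref{p:query} therefore apply to the symbolic run.

We can also compute how large $M$ must be. The quantifier-free form of $\Psi'$ involves $O(1)$ polynomials in $M$, and Cauchy's bound on the roots of the nonzero ones gives a threshold beyond which $\Psi'$ is constant. Let $M_1\ge1$ exceed the thresholds of the $O(\log n)$ tests made by the query.

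Since $h_{R_0}\le f^*$, we have $Q\cap\epi f^*\subset Z_0$. If the answer is ``empty'', then $Q\cap\epi f^*=\emptyset$ for all $M\ge M_1$, and the value of~\eqref{e:P} is $+\infty$.

Otherwise we obtain a simple map $z(\eta,M)$ that gives the best point of $Z_0$ for each $M\ge M_1$ and all small $\eta$. It is bounded by $M$, so $z(M)=\lim_{\eta\downarrow0}z(\eta,M)$ exists by Fact~\ref{f:sa}(iii). Fix $x\in\dom f$. By (S3), for small $\eta$ the point $(s,y)=z(\eta,M)$ satisfies
\[
y\ge\ip sx-f(x)-\eta|x|^2.
\]
Letting $\eta\downarrow0$ and then taking the supremum over $x$ shows that $z(M)\in\epi f^*$. Moreover, by lower semicontinuity and the inclusion $Q\cap\epi f^*\subset Z_0$,
\[
\psi(z(M))\le\liminf_{\eta\downarrow0}\psi(z(\eta,M))\le\mu(M):=\inf\{\psi(z):z\in\epi f^*,\ |z|\le M\}.
\]
Hence $\mu(M)=\psi(z(M))$, and $\mu$ is a simple nonincreasing function on $[M_1,\infty)$. Its limit $\mu_\infty$ is the value of~\eqref{e:P}. A finite value is attained exactly when $\{M\ge M_1:\mu(M)=\mu_\infty\}$ is nonempty. If $M_2$ is the infimum of this set, then $z(M_2+1)$ is a minimizer. All of these objects are simple, so this last step takes $O(1)$ time.
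\end{proof}

\begin{corollary}\label{c:eps}
After the preprocessing of Theorem~\ref{t:main}, let $\xb\in\dom f$, $\epsilon\ge0$ and a simple lsc convex function $g$ be given. Then $\inf\{g(s):s\in\partial_\epsilon f(\xb)\}$ is computed in $O(\log n)$ worst-case time, together with a minimizer when the value is finite and attained. This applies in particular to
\begin{enumerate}[(i)]
\item the support function $\sup\{\ip sd:s\in\partial_\epsilon f(\xb)\}$ in any direction $d$;
\item the projection of any point onto $\partial_\epsilon f(\xb)$, such as the shortest $\epsilon$-subgradient;
\item the endpoints of the intersection of $\partial_\epsilon f(\xb)$ with any line.
\end{enumerate}
\end{corollary}
\begin{proof}
The query $\psi(s,y)=y-\ip s\xb$ has value $-f^{**}(\xb)=-f(\xb)$, which gives $l_{\xb}$. Next take $\psi(s,y)=g(s)$ if $y=l_{\xb}(s)$, and $\psi(s,y)=+\infty$ otherwise, and apply Fact~\ref{f:level}. For the three cases, take $g=-\ip\cdot d$, then $g=|\cdot-s_0|^2$, and then $g=\pm\ip\cdot d+\iota_\Lambda$ for a line $\Lambda$ with direction $d$.
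\end{proof}

\begin{example}\label{x:uni}
If $f(x_1,x_2)=\varphi(x_1)$, then $\partial_\epsilon f(\xb)=\partial_\epsilon\varphi(\xb_1)\times\{0\}$. The directions $d=\pm(1,0)$ give the two endpoints computed in~\cite{KL}.

For general $f$ and $\lambda>0$, let $(s,y)$ solve~\eqref{e:P} for $\psi(s,y)=y-\ip sx+\frac\lambda2|s|^2$. Then $s\in\partial f(x-\lambda s)$, so $x-\lambda s$ is the proximal point of $\lambda f$ at $x$. It is obtained in $O(\log n)$ time even when $\lambda$ changes from one query to the next.
\end{example}

\begin{remark}\label{r:lower}
The query time is optimal. For one variable, optimality is shown in the journal version of~\cite{KL}. Here is a short argument that allows arbitrary preprocessing. Let $\varphi(t)=\max_{0\le j\le\nu}(jt-j^2/2)$, with $j$ an integer. For $0\le j<\nu$ and $t=j+\delta$ with $0\le\delta\le1/2$, we have
\[
\varphi(t)+\varphi^*(t)-t^2=\delta/2-\delta^2.
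\]
So $W=\{t:t\in\partial_{1/32}\varphi(t)\}$ contains each such $j$ and omits each $j+1/4$. Thus $W$ has at least $\nu$ components. By Example~\ref{x:uni}, two support function queries on a function of size $O(\nu)$ decide whether $t\in W$, and so does one projection query. Once the preprocessed data are fixed, the query algorithm unfolds into an algebraic computation tree. By Ben-Or's theorem~\cite{BO}, a tree that decides a subset of $\R$ with $\nu$ components has depth $\Omega(\log\nu)$.
\end{remark}

The set $\partial_\epsilon f(\xb)$ cannot always be written down in logarithmic time. If $f$ is the support function of a convex $\nu$-gon, then $\partial_\epsilon f(0)$ is that polygon. We can, however, list its boundary without scanning all of $f^*$. For this we use two published results.

\begin{fact}\label{f:conj}
The conjugate of a bivariate convex PLQ function is PLQ, and it can be computed together with its subdivision in linear time~\cite{HL}. After linear preprocessing, a point can be located in a planar subdivision into convex cells in logarithmic time~\cite{K}.
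\end{fact}

We add to the preprocessing the computation of $f^*$, the normalization of its subdivision, and a point location structure. We also mark the vertices and edges that lie on $\bd\dom f^*$.

\begin{proposition}\label{p:whole}
After $O(n)$ preprocessing, for any $\xb\in\dom f$ and $\epsilon>0$, the boundary of $\partial_\epsilon f(\xb)$ can be listed as a union of points, straight parts and conic arcs in $O(\log n+\kappa)$ time. Here $\kappa$ is the number of cells of the normalized subdivision of $\dom f^*$ that meet this boundary.
\end{proposition}
\begin{proof}
Let $S=\partial_\epsilon f(\xb)$. If $\dom f^*$ lies in a line, apply Corollary~\ref{c:eps}(iii). Otherwise $S$ has interior points, since $\inf(f^*-l_{\xb})=-\epsilon<0$ and $f^*$ is continuous on its domain. The convex function $f^*-l_{\xb}$ cannot vanish at an interior point of $S$, since it would then vanish on all of $S$. Therefore
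\[
\bd S=\{s\in S:f^*(s)=l_{\xb}(s)\text{ or }s\in\bd\dom f^*\}.
\]
The part of $\bd S$ in a given cell is thus computed in $O(1)$ time.

Use Corollary~\ref{c:eps} to find a point of $S$, and then the endpoints of $S$ on the horizontal and vertical lines through that point. If there are none, then $S=\R^2$. Otherwise we have a point on each component of $\bd S$. Indeed, $\bd S$ is connected unless $S$ is a strip, and then one of the two lines crosses both of its sides.

Locate these points. From their cells, run a breadth-first search across edges, continuing only from cells that meet $\bd S$. Since $\dom f^*$ is convex, the cells containing a given point are connected through edges. Hence so are the cells that meet a given component of $\bd S$. The search therefore finds all $\kappa$ cells, and it inspects at most three further cells for each.
\end{proof}

\section{Extension to non-PLQ functions}\label{s:ext}
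The hierarchy never uses a subdivision of $\dom f^*$. It therefore applies to functions whose conjugates have curved pieces.

\begin{proposition}
Let $f:\R^2\to\Rb$ be proper, lsc and convex, and let $\dom f$ have a polyhedral subdivision with $n$ entities. Suppose that for each entity $i$ we are given, as simple functions on $\ri i$, the restriction of $f$ and a continuous selection $\gamma_i$ of $\partial f$. Then Theorem~\ref{t:main} and Corollary~\ref{c:eps} hold for $f$.
\end{proposition}
\begin{proof}
The hypothesis survives normalization, because the relative interior of a new entity lies in that of an old one. The continuity of $\beta_v$ along an edge, used for (S1) and (S2), holds for every lsc convex function that is finite on the edge. Apart from this, the proofs use the polynomials $q_T$ only to know that $f$ and $\gamma_i$ are simple on $\ri i$, and that $\gamma_i$ is a continuous selection of $\partial f$ there.
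\end{proof}

Taking for $\gamma_i$ the gradient of an incident piece, this covers all convex piecewise polynomial functions of bounded degree, whether or not they are differentiable across edges. It also covers rational pieces of bounded degree whose denominators do not vanish on the closed piece.

\section{Conclusion and future work}\label{s:conc}
After linear preprocessing, simple convex functions can be minimized over the $\epsilon$-subdifferentials of a bivariate convex PLQ function or spline in optimal logarithmic time, with both $\xb$ and $\epsilon$ given at query time.

Our bounds count exact operations on real numbers. The constants come from quantifier elimination and are large, and we have not implemented the algorithms. A practical version would need explicit predicates for quadratic pieces. In Proposition~\ref{p:whole}, $\kappa$ can exceed the number of maximal arcs of the boundary, and a bound in terms of the latter would be preferable. Subdivisions of $\dom f$ with curved edges also remain to be treated, as do functions of three variables, for which the planarity argument is no longer available.

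\begin{thebibliography}{MKS96}
\bibitem[BHL17]{BHL} A.~Bajaj, W.~Hare and Y.~Lucet. Visualization of the $\varepsilon$-subdifferential of piecewise linear-quadratic functions. \emph{Comput. Optim. Appl.} 67, 2017. arXiv:1709.08239.
\bibitem[BL15]{BL} L.~Barba and S.~Langerman. Optimal detection of intersections between convex polyhedra. \emph{Proc. SODA}, 2015. arXiv:1312.1001.
\bibitem[BM04]{BM} P.~Bose and P.~Morin. Online routing in triangulations. \emph{SIAM J. Comput.} 33, 2004.
\bibitem[BNN10]{BNN} J.-D.~Boissonnat, F.~Nielsen and R.~Nock. Bregman Voronoi diagrams. \emph{Discrete Comput. Geom.} 44, 2010.
\bibitem[BO83]{BO} M.~Ben-Or. Lower bounds for algebraic computation trees. \emph{Proc. STOC}, 1983.
\bibitem[BPR06]{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem[DK90]{DK} D.~P.~Dobkin and D.~G.~Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. \emph{Proc. ICALP}, 1990.
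\bibitem[DS90]{DS90} D.~P.~Dobkin and D.~L.~Souvaine. Computational geometry in a curved world. \emph{Algorithmica} 5, 1990.
\bibitem[DS91]{DS91} D.~P.~Dobkin and D.~L.~Souvaine. Detecting the intersection of convex objects in the plane. \emph{Comput. Aided Geom. Design} 8, 1991.
\bibitem[EM85]{EM} H.~Edelsbrunner and H.~A.~Maurer. Finding extreme points in three dimensions and solving the post-office problem in the plane. \emph{Inform. Process. Lett.} 21, 1985.
\bibitem[EM90]{EMu} H.~Edelsbrunner and E.~P.~M\"ucke. Simulation of simplicity. \emph{ACM Trans. Graph.} 9, 1990.
\bibitem[GL13]{GL} B.~Gardiner and Y.~Lucet. Computing the conjugate of convex piecewise linear-quadratic bivariate functions. \emph{Math. Program.} 139, 2013.
\bibitem[HL18]{HL} T.~Haque and Y.~Lucet. A linear-time algorithm to compute the conjugate of convex piecewise linear-quadratic bivariate functions. \emph{Comput. Optim. Appl.} 70, 2018.
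\bibitem[HUL93]{HUL} J.-B.~Hiriart-Urruty and C.~Lemar\'echal. \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.
\bibitem[Kir83]{K} D.~G.~Kirkpatrick. Optimal search in planar subdivisions. \emph{SIAM J. Comput.} 12, 1983.
\bibitem[KL18]{KL} D.~Kumar and Y.~Lucet. Computation of the epsilon-subdifferential of convex piecewise-defined functions in optimal worst-case time. arXiv:1803.01074, 2018. Journal version in \emph{Set-Valued Var. Anal.}, doi:10.1007/s11228-018-0476-5.
\bibitem[KL26]{KaL} T.~Karmarkar and Y.~Lucet. Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time. arXiv:2609.19343, 2026.
\bibitem[KY03]{KY} M.~I.~Karavelas and M.~Yvinec. The Voronoi diagram of planar convex objects. \emph{Proc. ESA}, 2003.
\bibitem[MKS96]{MKS} M.~McAllister, D.~Kirkpatrick and J.~Snoeyink. A compact piecewise-linear Voronoi diagram for convex sites in the plane. \emph{Discrete Comput. Geom.} 15, 1996.
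\end{thebibliography}
\end{document}
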